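# Differentially private scale testing via optimal transport ranks: the sensitivity is bounded exactly in dimensions one and two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private rank tests rest on one fact: when a record is replaced, the normalized ranks of the other records move by a bounded total amount. We determine when this holds for multivariate optimal transport ranks with a uniform reference distribution on a convex body. In the plane it holds with an absolute constant, for every sample size and every dataset. More generally, the planar rank map is Lipschitz from total variation to $L^1$ over all probability measures. In every dimension $d\ge3$ it fails, and any $\epsilon$-private release of the rank sum has worst-case error at least of order $\log(n\epsilon)/\epsilon$. We obtain bivariate scale tests that satisfy pure differential privacy, have exact size with private group sizes, and use noise that does not grow with $n$. We also show that Brenier potentials are Lipschitz from $W_\infty$ to the uniform norm if and only if $d\le2$.

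*Key words and phrases:* Differential privacy, multivariate ranks, optimal transport, global sensitivity, scale testing.

## 1 Introduction

On the line, replacing one observation moves each other rank by at most one. A normalized rank sum can therefore be privatized with noise of order $1/\epsilon$, with no bounds on the data. Couch et al. (2019) used this for location testing. Levine and Ramsay (2025) used it for scale testing, with transformed center-outward ranks. They left open the multivariate problem, as well as the control of type I error under pure differential privacy.

Multivariate center-outward ranks are commonly defined by optimal transport (Chernozhukov et al., 2017; Hallin et al., 2021; Ghosal and Sen, 2022; Deb and Sen, 2023). These ranks solve a global optimization problem, so one record can affect all of them. Privacy requires control of this effect on every dataset, however degenerate. We ask whether the total effect remains bounded, as it does on the line.

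We make four contributions.

(i) In the plane, the total movement of the ranks is at most an absolute constant times the diameter of the reference set (Theorem 3.1). This is our main result.

(ii) In every higher dimension, and for every convex reference body, no such bound exists. Moreover, no private mechanism can release the rank sum with worst-case error $O(1/\epsilon)$ (Theorem 3.2).

(iii) We construct purely private bivariate rank tests of exact size. They retain their non-private local power whenever $\epsilon\sqrt n\to\infty$ (Theorem 3.4).

(iv) The same dichotomy governs the uniform stability of transport potentials (Theorem 4.1).

The closest earlier work concerns the stability of optimal transport. Kolesnikov (2004) bounds the $L^2$ distance between maps onto a uniformly log-concave law by relative entropy. Delalande and Mérigot (2023) prove Hölder bounds for general targets. Recent papers give sharp $L^2$ bounds in terms of $W_2$, which are Lipschitz for potentials and have exponent $1/3$ for maps (OpenAI, 2026; Letrouit and Manole, 2026; Ruan, 2026). Caja-Lopez et al. (2026) obtain Lipschitz bounds for maps between nondegenerate densities, which excludes empirical measures. In robust statistics, see Avella-Medina and González-Sanz (2024) and Paindaveine and Passeggeri (2024) for breakdown points, and González-Sanz et al. (2026) for influence functions. None of these results gives a sensitivity bound independent of $n$. Hu et al. (2026) privatize transport ranks under metric privacy, where the protection depends on how far a record is moved.

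## 2 Preliminaries

### 2.1 Problem of study

We observe records $(z_i,\delta_i)\in\mathbb R^d\times\{0,1\}$, for $i=1,\dots,n$. Given the labels $\delta_i$, the observations are independent. They have law $F$ in group 1, where $\delta_i=1$, and law $G$ in group 2. We test $H_0:F=G$, with scale differences as the main alternative of interest. The total $n$ is public, while $n_1=\sum_i\delta_i$ is private.

### 2.2 Optimal transport ranks

Throughout, $\Omega\subset\mathbb R^d$ is a convex body of diameter $D$, and $\rho$ is the uniform distribution on $\Omega$. For every probability measure $\mu$ there is a convex *potential* $u_\mu$ whose gradient pushes $\rho$ to $\mu$ (Theorem C.1).

**Definition 2.1.** Let $Y\sim\rho$. The *rank* $\rho^\mu_x$ of $x$ is the conditional law of $Y$ given $\nabla u_\mu(Y)=x$.

If $\mu$ is absolutely continuous, then $\rho_x^\mu$ is a point mass at $R_\mu(x)$, where $R_\mu$ is the usual rank map. If $\mu$ is the empirical measure of $\mathbf z=(z_1,\dots,z_n)$, we write $\rho_i=\rho^\mu_{z_i}$. This is the uniform law on the convex cell $\{\nabla u_\mu=z_i\}$, that is, the law of the randomized rank of Ghosal and Sen (2022). Tied observations share a cell, and $n^{-1}\sum_i\rho_i=\rho$.

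Write $W_p$ for the Wasserstein distance and $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. Let $\mu\wedge\nu$ be the largest measure below both $\mu$ and $\nu$. The *rank sensitivity* is
$$S_n(\Omega)=\sup\sum_{i:\,z_i=z_i'}W_1(\rho_i,\rho_i'),$$
where the supremum is over $\mathbf z,\mathbf z'$ differing in one entry. When $d=1$, the cells are intervals whose endpoints move by at most $D/n$, so $S_n(\Omega)\le D$.

### 2.3 Differential privacy

Two datasets are adjacent if they differ in one record, possibly including its label. A mechanism $M$ is $\epsilon$-differentially private if, for every event $B$, the probability $P(M\in B)$ changes by at most a factor $e^\epsilon$ between adjacent datasets. Suppose a real statistic changes by at most $\Delta$ between adjacent datasets. Then adding $\Delta/\epsilon$ times a standard Laplace variable makes it $\epsilon$-differentially private (Dwork et al., 2006).

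## 3 Private optimal transport rank tests

### 3.1 Definition

A *rank transformation* is a nonconstant 1-Lipschitz function $\psi:\Omega\to\mathbb R^p$ with $\int\psi\,d\rho=0$. Define
$$a_i=\int\psi\,d\rho_i,\qquad U=U(\mathbf z,\delta)=\sum_{i=1}^n\delta_ia_i.$$
For scale testing, take $\Omega$ to be the unit disc and $\psi$ to be a nondecreasing function of $|y|$. Making $\psi$ constant near the origin gives the percentile modification used by Levine and Ramsay (2025). The choice $\psi(y)=y$ gives a location test.

Let $C_0=32000$ and $\Delta=(C_0+2)D$. We calibrate the test by the private permutation idea of Kim and Schrab (2023).

**Definition 3.1.** Let $d=2$. Let $Z$ be standard Laplace and let $\pi$ be an independent uniform permutation. Define $k_\alpha=k_\alpha(\mathbf z,\delta)$ by
$$P_{\pi,Z}\big(|U(\mathbf z,\delta\circ\pi)|+2\Delta Z/\epsilon>k_\alpha\big)=\alpha .$$
The test releases $\widetilde T=|U|-k_\alpha+2\Delta Z/\epsilon$ and rejects when $\widetilde T>0$.

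### 3.2 Theory

Our main theorem places no assumptions on moments, supports or densities.

**Theorem 3.1.** *Let $d=2$. For all Borel probability measures $\mu,\nu$ on $\mathbb R^2$,*
$$\int W_1(\rho_x^\mu,\rho_x^\nu)\,d(\mu\wedge\nu)(x)\le C_0D\,\mathrm{TV}(\mu,\nu).$$
*In particular, $S_n(\Omega)\le C_0D$ for every $n$.*

For absolutely continuous measures, the integrand is $|R_\mu-R_\nu|$.

The proof is in Appendix A. An infinitesimal change of $\mu$ moves the ranks along an electrical current. The conductivity is determined by the data and can be arbitrarily degenerate. We must bound the mean length of the current lines. For sources on the boundary, this follows from the isoperimetric inequality for saddle surfaces. For interior sources, the lines may spiral. We control the spiraling by an exit-time estimate that does not depend on the ellipticity.

The next result shows that the restriction to the plane is necessary.

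**Theorem 3.2.** *Let $d\ge3$, let $\Omega$ be any convex body, and let $\psi(y)=y_1-\int y_1\,d\rho$. There are constants $b,b',n_0>0$, depending only on $\Omega$, such that the following hold.*

1. *For $1\le j\le n/n_0$, there are datasets differing in $j$ records with $|U-U'|\ge bj\log(n/j)$. Also, $S_n(\Omega)\ge b\log n$ for $n\ge n_0$.*
2. *If $\epsilon\le1$ and $n\epsilon\ge2n_0$, then every $\epsilon$-differentially private $M$ satisfies $E|M-U|\ge b'\log(n\epsilon)/\epsilon$ on some dataset.*

Thus $\sup_nS_n(\Omega)<\infty$ if and only if $d\le2$.

Ranks are also often defined by matching the sample to a fixed grid. The following proposition explains why we use cells. Its proof resembles the Ramsey argument of Berger et al. (2022) for task assignment.

**Proposition 3.3.** *Fix $n$ grid points with pairwise distances at least $s$. Consider any rule that assigns to each set of $n$ distinct observations a bijection onto the grid. Then some replacement of one observation moves the other ranks by a total of at least $(n-1)s$.*

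For a regular planar grid, this lower bound is of order $\sqrt n$. We now give the guarantees for the test.

**Theorem 3.4.** *Let $d=2$ and $0<\alpha<1$.*

1. *The statistic $\widetilde T$ is $\epsilon$-differentially private.*
2. *Under $H_0$, the test rejects with probability exactly $\alpha$, for every common distribution and all group sizes.*
3. *Suppose that $n_1/n\to\lambda\in(0,1)$ and $\epsilon_n\sqrt n\to\infty$. Let $G$ and $F=F_n$ have densities with $\sqrt n(\sqrt{f_n}-\sqrt g)\to\ell\sqrt g/2$ in $L^2$. Then the power converges to $P(|N+\theta|>t_\alpha)$. Here $N\sim\mathcal N(0,\operatorname{Cov}_\rho\psi)$, $P(|N|>t_\alpha)=\alpha$, and*
$$\theta=\sqrt{\lambda(1-\lambda)}\int\psi(R_G)\,\ell\,dG .$$

The limit in part 3 equals that of the non-private test with the population ranks known.

**Remark 3.5.** We have not optimized $C_0$, and its present value is too large for practical calibration. The content of Theorem 3.1 is that one constant works for all sample sizes, all data and all planar convex bodies.

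## 4 Extensions to transport potentials

The estimate behind Theorem 3.1 has a dual form. It concerns moving every observation slightly, rather than moving a few arbitrarily. Write $\operatorname{osc}$ for the supremum minus the infimum.

**Theorem 4.1.** *If $d\le2$, then all compactly supported probability measures $\mu,\nu$ satisfy*
$$\operatorname{osc}_\Omega(u_\mu-u_\nu)\le C_0D\,W_\infty(\mu,\nu).$$
*If $d\ge3$, then for every convex body $\Omega$ this fails with any finite constant, even for finitely supported measures.*

This settles, for uniform references, the $p=\infty$ counterpart of the $L^2$–$W_2$ inequalities of Letrouit and Manole (2026) and Ruan (2026). The proof is in Appendix B.

## 5 Conclusion

The bounded sensitivity of univariate ranks carries over to optimal transport ranks in the plane, and to no higher dimension. For bivariate data, this gives exact and purely private scale tests with noise of order $1/\epsilon$. The main practical question is the best constant in Theorem 3.1. It would also be useful to treat non-uniform references, such as the spherical uniform law of Hallin et al. (2021).

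## Appendix A Proofs

### A.1 An exit-time bound

Let $c(h,v)$ be smooth and Lipschitz on $\mathbb R^2$, and bounded between two positive constants. Put $L=\partial_h^2+c\,\partial_v^2$. The diffusion $(H,V)$ generated by $L$ satisfies $dH=\sqrt2\,dB_1$ and $dV=\sqrt{2c}\,dB_2$, with independent Brownian motions $B_1,B_2$.

**Lemma A.1.** *Let $E\subset\mathbb R^2$ be bounded, open, connected and disjoint from $E+(1,0)$. Then the expected exit time $\tau(x)$ from $E$ is at most $18$, for every $x\in E$ and every such $c$.*

*Proof.* The time until $|H-H_0|=2$ has mean 2. By the strong Markov property, it suffices to show that the process leaves $E$ by that time with probability at least $1/9$, from any starting point. Suppose this fails at some point, which we translate to the origin.

Let $S=\{-2<h<1\}$. Let $E_0$ be the component of $E\cap S$ containing $(0,0)$. Let $E_1$ be the component of $(E-(1,0))\cap S$ containing $(-1,0)$. These sets are disjoint. Define their heights and depths by
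$$t_i=\sup_{E_i}v>0,\qquad b_i=-\inf_{E_i}v>0 .$$
A *crossing* of $E_i$ is a simple arc that joins the two sides of $S$ and otherwise lies in $E_i$. We claim that $E_i$ has a crossing on which $v<b_i/2$, and a crossing on which $v>-t_i/2$.

For $i=0$ use the diffusion started at the origin, and for $i=1$ use its translate by $(-1,0)$. Put $s=b_i/2$, and stop the process when it leaves $E_i$ or when $V=s$. Since $H$ and $V$ have zero covariation, the stopped process $(H+2)(s-V)$ is a martingale. It starts at a value at least $s$ and takes values in $[0,9s]$. Its final value is therefore positive with probability at least $1/9$.

By assumption, the process leaves $E_i$ in the interior of $S$ with probability less than $1/9$. Hence some path reaches $h=1$ within $E_i$ while keeping $v<s$. The martingale $(1-H)(s-V)$ gives such a path to $h=-2$. The union of these two paths contains the first crossing. Reversing the sign of $v$ gives the second.

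Each crossing divides $S$ into an upper and a lower part. Of two disjoint crossings, one lies above the other. Since $E_0$ and $E_1$ are disjoint and connected, this order is the same for every pair consisting of a crossing of $E_0$ and a crossing of $E_1$. Say $E_1$ is the upper set; the other case is symmetric. Then $E_0$ lies below every crossing of $E_1$, so $t_0\le b_1/2$. Likewise $E_1$ lies above every crossing of $E_0$, so $b_1\le t_0/2$. This contradicts $t_0>0$. ∎

### A.2 An estimate on the cylinder

Let $\mathbb T=\mathbb R/\mathbb Z$.

**Proposition A.2.** *Let $c$ be smooth and positive on $\mathbb T\times[0,T]$, and let $\varphi_0$ be smooth on $\mathbb T$. Suppose that*
$$\varphi_{hh}+(c\varphi_v)_v=0,\qquad \varphi(\cdot,0)=\varphi_0,\qquad\varphi_v(\cdot,T)=0 .$$
*Then*
$$\iint|\varphi_v|\,dh\,dv\le5000\int_{\mathbb T}|\varphi_0'|\,dh .$$

*Proof.* **Step 1: reductions.** Let $P_r$ be the Poisson kernel on $\mathbb T$, with mean one. Let $s_r$ be the odd primitive of $P_r-1$. Then $|s_r|\le1/2$ and
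$$P_r*\varphi_0=\int\varphi_0+\int\varphi_0'(t)\,s_r(\cdot-t)\,dt .$$
The solution depends continuously in $H^1$ on $\varphi_0\in C^1$, and on $c$ in the uniform norm. By linearity, translation and approximation, it suffices to prove $\iint|\varphi_v|\le5000$ when $\varphi_0=s_r$ and $c$ is real analytic. In that case $\varphi$ is analytic up to the boundary (Lions and Magenes, 1973, Chapter 8). The maximum principle gives $|\varphi|\le1/2$.

Set $m=\varphi_v$ and $q=\varphi_h$, and assume $m\not\equiv0$. Then
$$q_v=m_h,\qquad q_h=-(cm)_v,\qquad L^*m:=m_{hh}+(cm)_{vv}=0.$$
Integrating the second identity over $\mathbb T$, and using $m(\cdot,T)=0$, gives
$$\int_{\mathbb T}cm\,dh=0\quad\text{for every }v.\tag{A.1}$$

**Step 2: nodal domains.** By analyticity, the set $\{m>0\}$ in the open cylinder has finitely many components $E$. Each is bounded by finitely many closed, piecewise analytic curves. Orient these curves with $E$ on the left. Call the boundary arcs lying in $\{v=0\}$ the *base*, and call the remaining arcs *free*. On free arcs $m=0$, and on the base $dv=0$. Therefore
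$$d\varphi=q\,dh\quad\text{on all of }\partial E.\tag{A.2}$$

On a free arc with outer normal $\mathbf n$, we have $\nabla m=-|\nabla m|\mathbf n$. The derivative of $q$ along the arc is thus
$$m_h\mathbf n_h+cm_v\mathbf n_v\le0 .$$
It cannot vanish on a subarc, since $m$ would then have zero Cauchy data there and would vanish identically. So $q$ strictly decreases along free arcs, and every closed boundary curve must contain a base arc. Applied to $-m$, this shows that every component of $\{m<0\}$ also reaches $\{v=0\}$.

Suppose $E$ contained a non-contractible loop. By (A.1) and analyticity, $m$ is negative somewhere above that loop. The corresponding component of $\{m<0\}$ could not reach $\{v=0\}$, a contradiction. Hence $E$ lifts to a bounded domain in $\mathbb R\times(0,T)$ that is disjoint from its integer translates. We denote the lift by $E$ as well.

Any two points of $\overline E\cap\{v=0\}$ are at distance at most 1. Otherwise, an arc joining them through $E$ and its unit translate would have interlacing endpoints, and so would intersect. We may therefore choose each lift so that
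$$|h|\le2\quad\text{on }\overline E\cap\{v=0\}.\tag{A.3}$$

**Step 3: the variation of $q$.** On $\{v=0\}$ we have $q=P_r-1\ge-1$. This function has one interval of increase and one of decrease on $\mathbb T$. For bounded Borel $f\ge0$, we have $\oint_{\partial E}f(q)\,dq=0$. The bases of different components do not overlap, and they are traversed in the direction of increasing $h$. Hence
$$\sum_E\int_{\rm free}f(q)\,|dq|\le\int_{-1}^\infty f,\qquad \sum_E\oint_{\partial E}f(q)\,|dq|\le3\int_{-1}^\infty f.\tag{A.4}$$

Consider a maximal stretch of free boundary. It starts on $\{v=0\}$, and the part where $q\ge1$ is an initial segment. On that segment, $1/q$ is positive, increasing and at most 1. By (A.2) and the second mean value theorem, the displacement $\int dh=\int q^{-1}d\varphi$ up to any point of the segment has absolute value at most $\operatorname{osc}\varphi\le1$. By (A.3), it follows that $q<1$ wherever $|h|>3$ on $\partial E$. So (A.4) gives
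$$\sum_E\int_{\partial E\cap\{|h|>3\}}|dq|\le2.\tag{A.5}$$

**Step 4: control of winding.** Let $\zeta(h)$ be $C^1$ and piecewise $C^2$. Green's theorem and (A.2) give
$$\iint_Em\zeta''=-\oint\varphi\,\zeta''dh=\oint\zeta'\,d\varphi=\oint q\,d\zeta=-\oint\zeta\,dq.\tag{A.6}$$
If $\zeta=0$ on $[-3,3]$, the last expression equals $\oint\zeta\,|dq|$.

Choose a smooth $\zeta:\mathbb R\to[0,19]$ with $|\zeta''|\le1$, with $\zeta=0$ for $|h|\le3$, and with $\zeta=19$ for $|h|\ge13$. Extend $c$ to the plane, and let $\tau$ be the expected exit time from $E$. This function is smooth in $E$ and satisfies $L\tau=-1$. By Lemma A.1, $0\le\tau\le18$.

Let $\Gamma$ be smooth and convex, with $\Gamma=0$ on $(-\infty,0]$ and $\Gamma'=1$ on $[1,\infty)$. Put $W=\zeta-\Gamma(\zeta-\tau)$. Then $0\le W\le19$, and $W=0$ for $|h|\le3$. Moreover,
$$LW\le\zeta''-\Gamma'(\zeta-\tau)(\zeta''+1)\le\zeta''-\mathbf 1_{\{|h|>13\}}.$$

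For $\eta>0$, let $F_\eta(t)=\eta\Gamma(t/\eta-1)$. Since $L^*m=0$,
$$L^*F_\eta(m)=F_\eta''(m)(m_h^2+cm_v^2)+c_{vv}\{F_\eta(m)-mF_\eta'(m)\}\ge-O(\eta).$$
The function $F_\eta(m)$ vanishes near the free boundary, and $W$ vanishes near the base. Integration by parts therefore produces no boundary terms, and
$$\iint_EF_\eta(m)\,LW=\iint_EW\,L^*F_\eta(m)\ge-O(\eta).$$
Insert the upper bound for $LW$ and let $\eta\to0$. With (A.6) and (A.5), this yields
$$\sum_E\iint_{E\cap\{|h|>13\}}m\le\sum_E\iint_Em\zeta''=\sum_E\oint\zeta\,|dq|\le38 .$$
Applying (A.6) to $(|h|-13)_+^2$ now gives
$$\sum_E\oint(|h|-13)_+^2\,|dq|\le76.\tag{A.7}$$

**Step 5: conclusion.** Let $\chi(q)$ equal $1$ for $q\le1$, equal $2-q$ on $[1,2]$, and equal $0$ for $q\ge2$. Define
$$\Psi(h,\varphi,q)=\chi(q)\Big(\varphi h-\frac{qh^2}2\Big)+\frac{1-\chi(q)}{q}\,\frac{\varphi^2}2,$$
where the last term is zero for $q\le1$. By (A.2), $d\Psi=\varphi\,dh+\Psi_q\,dq$ along $\partial E$. Hence
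$$\iint_Em=-\oint\varphi\,dh=\oint\Psi_q\,dq.$$
Since $|\varphi|\le1/2$,
$$|\Psi_q|\le\Big(h^2+\frac{|h|}2\Big)\mathbf 1_{\{q<2\}}+\frac{\mathbf 1_{\{q>1\}}}{8q^2}.$$
Also $h^2+|h|/2\le220+5(|h|-13)_+^2$. By (A.4) and (A.7),
$$\iint m_+\le220\cdot9+5\cdot76+3/8<2361.$$
Finally, $|\iint m|\le\operatorname{osc}\varphi\le1$. Thus $\iint|m|=2\iint m_+-\iint m<5000$. ∎

### A.3 The linearized transport problem

**Proposition A.3.** *Let $\Omega\subset\mathbb R^2$ be a convex body with smooth boundary. Let $u$ be smooth on $\Omega$ with $\nabla^2u>0$, and put $A=(\nabla^2u)^{-1}$. Suppose that $w$ is smooth on $\Omega$, that $\operatorname{div}(A\nabla w)=g$, and that $A\nabla w\cdot\mathbf n=0$ on $\partial\Omega$. Then*
$$\int_\Omega|A\nabla w|\le\tfrac12C_0D\int_\Omega|g|.$$

*Proof.* Let $J$ be the rotation by $\pi/2$. The cofactor matrix
$$Q=J(\nabla^2u)J^{\mathsf T}=(\det\nabla^2u)A$$
has divergence-free rows. Hence every linear function $\varphi$ satisfies $\operatorname{div}(Q\nabla\varphi)=0$.

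**Step 1: an interior source.** Let $v=v_x$ be the Green function, so that $-\operatorname{div}(A\nabla v)$ is the unit mass at $x$ and $v=0$ on $\partial\Omega$.

This function has no critical points. On the boundary, that is Hopf's lemma. At an interior critical point with value $t$, the sets $\{v>t\}$ and $\{v<t\}$ would alternate in at least four sectors (Hartman and Wintner, 1953). Both sets are connected by the maximum principle, which contradicts the Jordan curve theorem.

The level sets of $v$ are therefore Jordan curves around $x$, and each carries unit flux. Define the stream function $h$, modulo 1, by $\nabla h=JA\nabla v$. Then $(h,v)$ is a diffeomorphism from $\Omega\setminus\{x\}$ onto $\mathbb T\times[0,\infty)$. Its Jacobian has absolute value $\mathcal E=A\nabla v\cdot\nabla v$. Since $Q\nabla h=J\nabla v$, we have
$$Q\nabla h\cdot\nabla h=\mathcal E,\qquad Q\nabla h\cdot\nabla v=0,\qquad Q\nabla v\cdot\nabla v=c\,\mathcal E,\qquad c:=\det\nabla^2u.$$
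In these coordinates, the Dirichlet form of $Q$ is $\iint(\varphi_h^2+c\varphi_v^2)\,dh\,dv$. So for each unit vector $e$, the function $\varphi=e\cdot y$ is a bounded, finite-energy solution of $\varphi_{hh}+(c\varphi_v)_v=0$. Its boundary values have total variation at most $2D$. Moreover $\partial y/\partial v=A\nabla v/\mathcal E$, so
$$\int_\Omega|e\cdot A\nabla v|\,dy=\iint|\varphi_v|\,dh\,dv.$$

Let $\varphi^T$ be the solution in Proposition A.2 with the same values at $v=0$. These functions are uniformly bounded, and their energies are at most that of $\varphi$. Along a subsequence, they converge weakly in $H^1_{\rm loc}$ to a bounded solution with those boundary values. Such a solution is unique: apply Caccioppoli's inequality to the difference of two solutions, with cutoff $(1-v/T)_+$, and let $T\to\infty$. The limit is therefore $\varphi$.

Lower semicontinuity now gives $\iint|\varphi_v|\le10^4D$. Averaging over $e$ yields
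$$\int_\Omega|A\nabla v_x|\le5000\pi D.\tag{A.8}$$

**Step 2: the boundary correction.** Write $w=w_1+w_2$, where $w_1=-\int g(x)v_x\,dx$ solves the Dirichlet problem. Put $I=\int|g|$, which we may assume is positive. By (A.8), $\int|A\nabla w_1|\le5000\pi DI$. Each $v_x$ has boundary flux of one sign and of total size 1. So the boundary flux of $w_1$, and hence that of $w_2$, has total variation at most $I$.

The field $A\nabla w_2$ is divergence-free. Thus $\nabla k=JA\nabla w_2$ defines a smooth single-valued function $k$, whose variation along $\partial\Omega$ is at most $I$. Furthermore,
$$\operatorname{tr}(Q\nabla^2k)=\operatorname{div}(Q\nabla k)=\operatorname{div}(J\nabla w_2)=0.$$
Since $Q>0$, it follows that $\det\nabla^2k\le0$. The graph of $tk$ therefore has nonpositive Gaussian curvature for each $t>0$. Let $P\le\pi D$ be the perimeter of $\Omega$. Theorem C.3 gives
$$4\pi t\int|\nabla k|\le(P+tI)^2.$$
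Taking $t=P/I$, we find $\int|A\nabla w_2|=\int|\nabla k|\le DI$. The result follows because $5000\pi+1<C_0/2$. ∎

### A.4 The sensitivity in the plane

*Proof of Theorem 3.1.* First suppose that $\Omega$ is smooth and uniformly convex, and that $\mu,\nu$ have smooth positive densities on a common closed disc. We identify these measures with their densities. Let $\mu_t=(1-t)\mu+t\nu$. Let $u_t$ be its potential and $f_t=u_t^*$ the convex conjugate, so that the rank map is $R_t=\nabla f_t$. By Theorem C.2, we may differentiate in $t$. Put
$$w=\dot f_t\circ\nabla u_t,\qquad g=(\dot\mu_t/\mu_t)\circ\nabla u_t,\qquad A=(\nabla^2u_t)^{-1}.$$
Then $\dot R_t\circ\nabla u_t=A\nabla w$. For smooth $\xi$ on $\Omega$, differentiating $\int\xi(R_t)\,d\mu_t=\int\xi\,d\rho$ gives
$$\int\nabla\xi\cdot A\nabla w\,d\rho=-\int\xi g\,d\rho.\tag{A.9}$$
This is the weak form of the problem in Proposition A.3, and $w$ is smooth by elliptic regularity. Hence
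$$\int|\dot R_t|\,d\mu_t=\int|A\nabla w|\,d\rho\le\tfrac12C_0D\int|g|\,d\rho=C_0D\,\mathrm{TV}(\mu,\nu).$$
Since $\mu_t\ge\mu\wedge\nu$, integrating over $t$ proves the theorem in this case.

For the general case, take smooth uniformly convex bodies $\Omega_k\to\Omega$. Define a Markov kernel $K_k$ as follows. With probability $1-1/k$, project the input onto the centered disc of radius $k$, and add smoothly distributed noise of norm at most $1/k$. Otherwise, draw uniformly from the centered disc of radius $k+2$. The smooth case applies to $\mu K_k$ and $\nu K_k$ with reference body $\Omega_k$. Call their rank maps $R_k$ and $R_k'$. With $\omega=\mu\wedge\nu$, we have
$$\omega K_k\le(\mu K_k)\wedge(\nu K_k),\qquad\mathrm{TV}(\mu K_k,\nu K_k)\le\mathrm{TV}(\mu,\nu).\tag{A.10}$$

If $X\sim\mu$ and $X_k\sim K_k(X,\cdot)$, then $X_k\to X$ in probability. By Theorem C.1, the law of $(X,R_k(X_k))$ converges to $\mu(dx)\rho_x^\mu(dy)$. The first marginal is fixed, so this convergence persists after weighting by the bounded function $d\omega/d\mu$. The same holds for $\nu$.

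Now give $X$ the measure $\omega$, and take a subsequential limit $\gamma$ of the laws of $(X,R_k(X_k),R_k'(X_k))$. Conditionally on $x$, the measure $\gamma$ couples $\rho_x^\mu$ and $\rho_x^\nu$. The smooth case and (A.10) give $\int|y-y'|\,d\gamma\le C_0D\,\mathrm{TV}(\mu,\nu)$, which proves the inequality.

For adjacent samples, the total variation distance is at most $1/n$. Each unchanged observation contributes mass $1/n$ to $\mu\wedge\nu$. Hence $S_n(\Omega)\le C_0D$. ∎

### A.5 The lower bounds

*Proof of Theorem 3.2.* First take $\Omega=[-1,1]\times[0,1]^{d-1}$. We build nested cells along an edge and tilt their boundaries in alternating directions. The degeneration along a segment is in the spirit of Pogorelov's example for the Monge–Ampère equation.

Let $K=\lfloor\log_{64}(n/2j)\rfloor$. For $1\le k\le K$, set
$$r_k=8^{k-K-1},\qquad\gamma_k=(-1)^kr_k/2,\qquad B_k(t)=\{y\in\Omega:y_2+y_3\le t+\gamma_ky_1\}.$$
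For $t\in[r_k,2r_k]$, the quantity $t+\gamma_ky_1$ lies in $[r_k/2,5r_k/2]\subset(0,1)$. These sets are therefore strictly nested in $k$, and
$$\rho(B_k(t))=\frac{t^2+\gamma_k^2/3}2,\qquad\int_{B_k(t)}y_1\,d\rho=\frac{t\gamma_k}3.$$
Since $r_k^2\ge2j/n$, we can choose $t_k<t_k'$ in $[r_k,2r_k]$ so that $n\rho(B_k(t_k))$ is an integer and $n\rho(B_k(t_k'))$ exceeds it by $j$.

The convex function $\sum_k(y_2+y_3-\gamma_ky_1-t_k)_+$ is affine on $K+1$ shells. Number them $0,\dots,K$ from the inside. Its gradients $x_0,\dots,x_K$ on these shells are distinct and do not depend on the $t_k$. By Theorem C.1, the shells are the cells of a sample $\mathbf z$ supported on $x_0,\dots,x_K$. The values $t_k'$ give a sample $\mathbf z'$, which is obtained from $\mathbf z$ by moving $j$ observations from $x_K$ to $x_0$.

Since $(t_k')^2-t_k^2=2j/n$, the quantity $n\int_{B_k}y_1\,d\rho$ changes by
$$\beta_k=\frac{2j\gamma_k}{3(t_k+t_k')},\qquad\text{and so}\qquad(-1)^k\beta_k\ge\frac j{12}.$$
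Give label 1 to the observations at $x_k$ for odd $k\le K-1$, and label 0 to all others. Then
$$U'-U=\sum_{k\text{ odd},\ k\le K-1}(\beta_{k+1}-\beta_k)\ge\frac j6\Big\lfloor\frac K2\Big\rfloor .$$
An affine change of variables transfers this example to any axis-parallel box. The difference is then multiplied by half the length of the first side.

For a general body $\Omega$, suppose that $\Omega'=\Omega\cap\{y\cdot e\le t\}$ has volume fraction $n'/n$. Take a sample of size $n'$ and append $n-n'$ copies of $Me$, with label 0. As $M\to\infty$, the ranks of the original points converge to their ranks relative to $\Omega'$.

To see this, take any subsequential limit of the ranks. Monotonicity gives $(Me-z_i)\cdot(y-y')\ge0$ for $y$ in the cell of $Me$ and $y'$ in the cell of $z_i$. So in the limit the appended points occupy $\Omega\setminus\Omega'$. The remaining coupling is cyclically monotone, and Theorem C.1 identifies it.

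Now fix a box in the interior of $\Omega$ and cut along its $2d$ faces in turn. Shift each cut by $O(1/n)$ so that the retained volume fraction is a multiple of $1/n$. For large $n$, this leaves a box whose side lengths and volume fraction are bounded below. Applying the preceding limit $2d$ times proves the first assertion of part 1. The changed records have label 0, so $|U'-U|\le S_n(\Omega)$ when $j=1$. This proves the second assertion.

For part 2, take $j=\lceil1/\epsilon\rceil$, so that $j\epsilon\le2$. Applying the privacy inequality $j$ times gives
$$E_{\mathbf z}|M-U|+E_{\mathbf z'}|M-U'|\ge e^{-2}E_{\mathbf z}\big(|M-U|+|M-U'|\big)\ge e^{-2}|U-U'|.$$
The claim follows from part 1. ∎

*Proof of Proposition 3.3.* Fix an infinite sequence of distinct points. Color each $n$-element subset, listed in the order of the sequence, by the ordering of the grid that the rule assigns to it. By Ramsey's theorem, there are $n+1$ points all of whose $n$-element subsets have the same color. Compare the subset omitting the first point with the subset omitting the last. Each of the $n-1$ common points changes its position in the list, and therefore changes its grid point. ∎

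### A.6 The privacy, size and power of the test

*Proof of Theorem 3.4.* By Theorem 3.1, changing one observation changes $U$ by at most $C_0D+D$. Changing one label, possibly in another record, changes $U$ by at most $D$. So for every $\pi$, the statistic $|U(\mathbf z,\delta\circ\pi)|$ changes by at most $\Delta$ between adjacent datasets. The quantile $k_\alpha$ then also changes by at most $\Delta$. Hence $|U|-k_\alpha$ has sensitivity at most $2\Delta$, which proves part 1.

Under $H_0$, the observations are exchangeable, and $k_\alpha$ is unchanged by permuting them. Given the unordered sample, $U$ has its permutation law. This proves part 2.

For part 3, first let $F=G$, and put $b_i=\psi(R_G(z_i))$. Let $\gamma_n$ be the monotone coupling of the empirical measure with $\rho$. By Jensen's inequality,
$$n^{-1}\sum_i|a_i-b_i|^2\le\int|y-R_G(x)|^2\,d\gamma_n(x,y).$$
The right side tends to zero almost surely. Indeed, approximate $R_G$ in $L^2(G)$ by a bounded continuous map. Then apply Theorem C.1 to the approximation and the law of large numbers to the error.

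Since $\sum_ia_i=0$, we have $U=\sum_i(\delta_i-n_1/n)a_i$. The variance formula for sampling without replacement gives
$$E_\pi\Big|\sum_i(\delta_{\pi(i)}-n_1/n)(a_i-b_i)\Big|^2\le\sum_i|a_i-b_i|^2=o_P(n).$$
Hence $U=\sum_i(\delta_i-n_1/n)b_i+o_P(\sqrt n)$, and the same expansion holds under the permutation law.

The $b_i$ are bounded, independent and centered, with covariance $\operatorname{Cov}_\rho\psi$. The Laplace term is $o_P(\sqrt n)$. The permutation central limit theorem (Hájek, 1961) therefore gives $k_\alpha/\sqrt{n\lambda(1-\lambda)}\to t_\alpha$ in probability.

The alternatives are contiguous, with log-likelihood ratio
$$n^{-1/2}\sum_i\delta_i\ell(z_i)-\frac\lambda2\int\ell^2\,dG+o_P(1).$$
Le Cam's third lemma shows that $U/\sqrt{n\lambda(1-\lambda)}$ converges in law to $N+\theta$ under them. Part 3 follows. ∎

## Appendix B Proofs concerning transport potentials

*Proof of Theorem 4.1.* For $d=1$, the result follows from $|u_\mu'-u_\nu'|\le W_\infty(\mu,\nu)$.

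Let $d=2$, and couple $X\sim\mu$ and $X'\sim\nu$ so that $|X-X'|\le r:=W_\infty(\mu,\nu)$. Put $X_t=(1-t)X+tX'$. Take a large disc $B$ and a smooth mollifier $\eta_k$ of radius $1/k$. On $B$, define
$$\mu_t(x)=(1-k^{-1})E\,\eta_k(x-X_t)+\frac1{k|B|},\qquad \mathbf j_t(x)=(1-k^{-1})E\big[(X'-X)\eta_k(x-X_t)\big].$$
Then $\dot\mu_t=-\operatorname{div}\mathbf j_t$ and $|\mathbf j_t|\le r\mu_t$. Also, $\mathbf j_t$ vanishes near $\partial B$.

Suppose first that $\Omega$ is smooth and uniformly convex. Use the notation of Section A.4 for this path. Equation (A.9) still holds, and $\dot u_t=-w$. Given a smooth $\tilde g$ with mean zero, let $\tilde w$ solve the Neumann problem of Proposition A.3 with source $\tilde g$. By the symmetry of $A$,
$$\int\tilde g\,w\,d\rho=\int g\,\tilde w\,d\rho=\int\tilde w(R_t)\,\dot\mu_t\,dx=\int(A\nabla\tilde w)(R_t)\cdot\mathbf j_t\,dx.$$
By Proposition A.3, the last expression has absolute value at most $\frac12C_0Dr\int|\tilde g|\,d\rho$. Let $\tilde g$ approximate a difference of two point masses. This gives $\operatorname{osc}\dot u_t\le C_0Dr$, and we integrate over $t$.

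Now let $k\to\infty$, approximating a general $\Omega$ from outside. The potentials are convex and uniformly Lipschitz. After normalization, they converge uniformly along a subsequence, and their gradients converge almost everywhere. By Theorem C.1, the limits are $u_\mu$ and $u_\nu$, up to constants.

Finally, let $d\ge3$, and suppose that $\operatorname{osc}(u_\mu-u_\nu)\le CW_\infty(\mu,\nu)$ for all finitely supported measures. Take the samples constructed for Theorem 3.2, with $j=1$. They have the same distinct sites $\mathbf x=(x_i)$, and the labels are constant at each site. Their weight vectors $\mathbf p,\mathbf p'$ differ by a transfer of mass $1/n$ from $x_K$ to $x_0$. Both of these sites have label 0.

Let $\mathcal T(\mathbf p,\mathbf x)$ be the maximum of $E(X\cdot Y)$ over couplings of the corresponding discrete measure with $\rho$. By Kantorovich duality, $\mathcal T$ is concave in $\mathbf p$, with supergradient $(u^*(x_i))_i$. Here $u$ is the potential and $u^*(x)=\max_{y\in\Omega}\{x\cdot y-u(y)\}$. Since the optimal coupling is unique, the gradient of $\mathcal T$ in $x_i$ is the integral of $y\,d\rho$ over the cell of $x_i$.

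Let $\mathbf x^t$ be obtained by shifting the sites with label 1 by $te_1$. Put
$$\Phi(t)=n\{\mathcal T(\mathbf p',\mathbf x^t)-\mathcal T(\mathbf p,\mathbf x^t)\}.$$
Then $\Phi'(0)=U'-U$. Let $u_{s,t}$ be the potential for weights $(1-s)\mathbf p+s\mathbf p'$ and sites $\mathbf x^t$. The supergradient formula gives
$$\Phi(t)=\int_0^1\{u_{s,t}^*(x_0)-u_{s,t}^*(x_K)\}\,ds.$$
Conjugation does not increase the oscillation of a difference, so $|\Phi(t)-\Phi(0)|\le C|t|$. Hence $|U'-U|\le C$ for all large $n$. This contradicts Theorem 3.2. ∎

## Appendix C Useful auxiliary results

**Theorem C.1** (Brenier's theorem, in the form of McCann, 1995). *Let $\rho$ be absolutely continuous. Every probability measure $\mu$ has a unique coupling with $\rho$ whose support is cyclically monotone. This coupling is the law of $(\nabla u(Y),Y)$, where $Y\sim\rho$ and $u$ is convex. Weak limits of cyclically monotone couplings are cyclically monotone. Consequently, these couplings converge weakly when their marginals converge weakly to $\mu$ and $\rho$.*

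**Theorem C.2** (Delanoë, 1991; Caffarelli, 1996; Urbas, 1997). *Consider smooth positive probability densities on two smooth uniformly convex bodies. The Brenier potential $f$ between them is smooth up to the boundary, it satisfies $\nabla^2f>0$, and $\nabla f$ is a diffeomorphism between the bodies. If the densities depend smoothly on $t$, then the normalized potential is continuously differentiable in $t$, with values in $C^2$.*

The last assertion follows from the implicit function theorem. See González-Sanz and Sheng (2024) and Caja-Lopez et al. (2026).

**Theorem C.3** (Weil's inequality; Beckenbach and Radó, 1933). *A smooth compact simply connected surface with nonpositive Gaussian curvature, area $\mathcal A$ and boundary length $\mathcal L$ satisfies $4\pi\mathcal A\le\mathcal L^2$.*
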